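# The price of Wasserstein optimality in the analogy theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The analogy theorem in Hoare logic guarantees knowledge transfer by a program that moves no state farther than $\gamma$. In applications, domains are compared and adapted with the Wasserstein metric $W_p$, which controls only an average displacement. This paper determines how much of the guarantee survives the substitution.

Suppose that some $\gamma$-stable program connects two distributions on $[0,1]^d$, $d\ge2$. We prove that the worst-case displacement of a $W_p$-optimal program has exact order
$$1\quad(p<d),\qquad \frac1{\log(1/\gamma)}\quad(p=d),\qquad \gamma^{1-d/p}\quad(p>d).$$
No regularity of the distributions is assumed. Up to constants, this is also the margin $\delta$ between classes that is necessary and sufficient for optimal transport to preserve labels. Below that margin, the worst-case mislabelled mass has order $(\gamma/\delta)^p$.

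For example, in the unit cube of $\mathbb R^3$, quadratic optimal transport can exchange points of two classes at distance greater than $1/8$ after an arbitrarily small perturbation of the data. The critical case rests on a sharp packing theorem: the longest sequence in $[0,R]^d$ with $|x_i-x_j|\ge|i-j|^{1/d}$ has length of order $(R/\log R)^d$.

## 1. Introduction

Nikitin [1] describes knowledge transfer by Hoare triples with three parameters: a radius of analogy $\varepsilon$, a margin $\delta$, and a bound $\gamma$ on the displacement caused by the program. Running the program reduces the first two to $\varepsilon-\gamma$ and $\delta-2\gamma$. The metric $W_p$ is then chosen to evaluate the parameters and to adapt the data, and the choice of $p$ is listed among the remaining difficulties.

The transformation that produced the target domain is normally unknown. The program that $W_p$ supplies in its place is an optimal transport plan, a standard tool of domain adaptation [2]. One would like this plan to inherit the stability of the unknown transformation. Several existing approaches bear on this question.

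The first is the $L^\infty$ estimate of Bouchitté, Jimenez and Rajesh [3]:

*If the source has a density bounded below on a bounded convex domain and $p>1$, the largest displacement of the optimal map is at most $CW_p^{p/(p+d)}$.*

Its hypothesis excludes both finite data sets and separated classes.

The second is the characterization of Jylhä and Rajala [4]:

*For a fixed source and targets on its support, the optimal cost controls the largest displacement exactly when the support is compact and each jump within it can be replaced by a strictly cheaper chain.*

They show that this fails on a snowflaked interval. Their modulus depends on the chains in the support and on the masses of small balls, so it is not uniform over data sets. The discrete comparison of $W_\infty$ with $W_p$ in [5] likewise depends on the weights of the atoms.

A third approach is the quantitative stability of optimal plans. The sharp estimates of Ford [6] require one regular marginal and measure the error in $W_q$ with $q<\infty$. A Hoare triple, however, concerns every execution. There are also sufficient conditions for transport to respect classes, based on their concentration and separation [7] or on added regularization [8].

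The last relevant line of work concerns critical values. Whitney [9] constructed a function that is not constant on an arc of critical points, and Besicovitch and Schoenberg [10] studied Hölder functions on such arcs. The Sard theorem of Bates [11] excludes this behaviour at smoothness $C^{d-1,1}$. Our examples adapt Whitney's idea. Our critical upper bound needs an exact rate in place of the qualitative exclusion.

The aim of this work is to find, for every $p$ and every $d\ge2$, the best stability parameter of optimal transport that can be deduced from the existence of a $\gamma$-stable program. To our knowledge, this distribution-free modulus has not been determined before.

## 2. Materials and methods

### 2.1. Formulation of the problem in Hoare logic

Throughout, $d\ge2$, $1\le p<\infty$, and $X=[0,1]^d$ carries the Euclidean metric. Positive constants $c,C$ depend only on $d$ and $p$ and may change from line to line.

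A *domain* is a Borel probability measure on $X$. A possibly randomized *program* from a domain $P$ to a domain $Q$ is a coupling $\pi$ of $P$ and $Q$. Its *executions* are the pairs $(s,s')\in\operatorname{supp}\pi$. A Hoare triple holds if all executions that satisfy its precondition satisfy its postcondition. Put
$$\|\pi\|=\max\{|s-s'|:(s,s')\in\operatorname{supp}\pi\}.$$

Let $F,L$ be Borel predicates on the state space $\operatorname{supp}P\cup\operatorname{supp}Q$, and let $s_0$ be a reference state. We keep the labels of [1] for the hypotheses.

| Label | Condition |
|---|---|
| (U1) | $F(s)\leftrightarrow L(s)$ whenever $\lvert s-s_0\rvert\le\varepsilon$ |
| (U2) | $F(s)\wedge\neg L(s)$ for some $s$ with $\lvert s-s_0\rvert>\varepsilon$ |
| (U3) | $F(s_1)\leftrightarrow F(s_2)$ whenever $\lvert s_1-s_2\rvert<\delta$ |
| (C1) | $\pi$ is $\gamma$-stable: $\lVert\pi\rVert\le\gamma$ |
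| (C2) | $F(s)\to F(s')$ for every execution |

We consider two conclusions of the analogy theorem:
$$\{|s-s_0|\le\varepsilon-\gamma\}\ \pi\ \{F(s')\leftrightarrow L(s')\},\tag{U4}$$
$$\{|s_1-s_2|<\delta-2\gamma\}\ \pi\ \{F(s_1')\leftrightarrow F(s_2')\}.\tag{U6}$$
Both follow from (U1), (U3) and (C1) by the triangle inequality.

A $\gamma$-stable program exists exactly when $W_\infty(P,Q)\le\gamma$. A program is *$p$-optimal* if it minimizes $\int|x-y|^p\,d\pi$. We study the modulus
$$\Gamma_{d,p}(\gamma)=\sup\{\|\pi\|:\ W_\infty(P,Q)\le\gamma,\ \pi\text{ is $p$-optimal from $P$ to $Q$}\}$$
and the transfer error $\operatorname{err}(\pi)=\pi\{(s,s'):F(s)\ne F(s')\}$. For $0<\gamma\le1/2$, set
$$\omega(\gamma)=\begin{cases}1,&p<d,\\ 1/\log(1/\gamma),&p=d,\\ \gamma^{1-d/p},&p>d.\end{cases}$$
Theorems 2 and 3 together show that $c\,\omega\le\Gamma_{d,p}\le C\omega$.

### 2.2. A packing theorem at the critical exponent

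**Theorem 1.** *Let $R\ge2$. If $x_1,\dots,x_N\in[0,R]^d$ satisfy $|x_i-x_j|\ge|i-j|^{1/d}$ for all $i,j$, then*
$$N\le C_d\,(R/\log R)^d.$$

Section 3.1 shows that this order is attained. Volume comparison alone gives $N\le CR^d$. The logarithm comes from empty space that must occur at every scale, as in porosity arguments [12]. To add up the scales without loss, we integrate a truncated weight along segments.

**Proof of Theorem 1.** Call a finite set $E\subset\mathbb R^d$ *admissible* if there is an injection $f:E\to\mathbb Z$ with $|f(x)-f(y)|\le|x-y|^d$. Admissible sets are $1$-separated, and their subsets and translates are admissible. Define
$$\theta(k)=2^{-kd}\max\{\#E:\ E\subset[0,2^k)^d\text{ admissible}\}.$$
Subdividing the cube shows that $\theta$ is nonincreasing. It suffices to prove $\theta(k)\le Ck^{-d}$, since the theorem then follows by choosing $R<2^k\le2R$.

Fix $k\ge1$ and put $\lambda=\theta(3k)^{1/d}$. We claim that, for a sufficiently large constant $A=A(d)$,
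$$\lambda\le A2^{-k}\qquad\text{or}\qquad\lambda\le\frac Ck\left(\frac{\theta(k)}{\theta(3k)}\right)^2.\tag{1}$$
Assume that the first alternative fails. Let $\Omega=[0,2^{3k})^d$, and take an admissible $E\subset\Omega$ with $\#E=\lambda^d|\Omega|$. Set
$$s=2^k,\qquad \rho(z)=s+\operatorname{dist}(z,E).$$
The function $\rho$ is $1$-Lipschitz. Below, $r$ ranges over the $k$ values $2^{2k+1},\dots,2^{3k}$. For each of them $\lambda r\ge As$.

*Step 1: increments along segments.* Let $x,y\in E$, and let $x',y'$ lie in the dyadic cubes of side $s$ containing $x,y$, respectively. We show that
$$|f(x)-f(y)|\le C_1s^d+6^d\int_{[x',y']}\rho^{d-1},\tag{2}$$
where $C_1=C_1(d)$ and the integral is with respect to length.

Start at $q_0=x'$ and advance towards $y'$ by steps $|q_{i+1}-q_i|=\rho(q_i)/2$. Stop at the first $q_m$ with $|q_m-y'|<\rho(q_m)/2$. Let $\bar q_i$ be a point of $E$ nearest to $q_i$. Then $|\bar q_i-\bar q_{i+1}|\le3\rho(q_i)$, while $\rho\ge\rho(q_i)/2$ on $[q_i,q_{i+1}]$. Hence
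$$|f(\bar q_i)-f(\bar q_{i+1})|\le(3\rho(q_i))^d\le6^d\int_{[q_i,q_{i+1}]}\rho^{d-1}.$$
Also $\rho(x'),\rho(y')\le(1+\sqrt d)s$ and $\rho(q_m)\le2\rho(y')$. Thus $|x-\bar q_0|$ and $|y-\bar q_m|$ are at most $Cs$. Summation gives (2).

*Step 2: many increments are large.* Put $M=(\lambda r)^d$. We may assume $A\ge2$, so $M\ge4$. By Cauchy–Schwarz, at least $M\#E$ ordered pairs of points of $E$ lie in a common dyadic cube of side $r$. Since $f$ is an injection into $\mathbb Z$, at most $(M/4+1)\#E\le M\#E/2$ ordered pairs satisfy $|f(x)-f(y)|\le M/8$. So at least $M\#E/2$ pairs share a dyadic $r$-cube and satisfy $|f(x)-f(y)|>M/8$.

Let $G_r\subset\mathbb R^{2d}$ be the union of those products of two dyadic $s$-cubes that contain such a pair. Each product has volume $s^{2d}$ and contains at most $(\theta(k)s^d)^2$ pairs. Therefore
$$|G_r|\ge\frac{M\#E}{2\theta(k)^2}=\frac12\left(\frac{\theta(3k)}{\theta(k)}\right)^2r^d|\Omega|.\tag{3}$$

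*Step 3: truncation.* Define $w_r(t)=\min\{1/t,\ t^{d-1}/M\}$ for $t>0$. The second expression is the minimum when $t\le\lambda r$. We show that
$$\int_{[x',y']}w_r(\rho)\ge\frac{6^{-d}}{16}\qquad\text{for all }(x',y')\in G_r.\tag{4}$$
Choose $A$ with $A^d\ge16C_1$ and $A\ge2(1+\sqrt d)$. If $\rho\le\lambda r$ on the whole segment, then (4) follows from (2), because $C_1s^d\le M/16$.

Otherwise $\rho$ passes from $\rho(x')\le\lambda r/2$ to a value above $\lambda r$. Being $1$-Lipschitz, it lies between these two levels on a part of the segment of length at least $\lambda r/2$. That part contributes at least $(\lambda r/2)^d/M=2^{-d}$.

*Step 4: summation over scales.* For a cube $B$ of side $r$ and a function $g\ge0$, we have the standard segment inequality
$$\int_B\int_B\Big(\int_{[x,y]}g\Big)\,dx\,dy\le2^d\sqrt d\,r^{d+1}\int_Bg.$$
To check it, write $z=(1-\tau)x+\tau y$, and substitute $z$ for $y$ when $\tau\ge1/2$ and for $x$ when $\tau<1/2$.

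Apply this with $g=w_r(\rho)$ in each dyadic $r$-cube of $\Omega$. Together with (3) and (4), it gives
$$\left(\frac{\theta(3k)}{\theta(k)}\right)^2|\Omega|\le C\int_\Omega r\,w_r(\rho(z))\,dz.\tag{5}$$
With $\xi=\lambda r/t$, we have $r\,w_r(t)=\lambda^{-1}\min\{\xi,\xi^{1-d}\}$. Since $d\ge2$ and $r$ is dyadic, $\sum_r r\,w_r(t)\le4/\lambda$ for every $t>0$. Summing (5) over the $k$ values of $r$ proves (1).

*Step 5: iteration.* Put $\alpha_j=3^j\theta(3^j)^{1/d}$. If $\alpha_{j+1}>\alpha_j$, then $\theta(k)/\theta(3k)<3^d$ for $k=3^j$. In that case (1) gives
$$\alpha_{j+1}\le\max\{3Ak2^{-k},\ 3\cdot9^dC\}\le C'.$$
Thus $\alpha_j\le\max\{\alpha_0,C'\}$ for all $j$. Monotonicity of $\theta$ yields $\theta(k)\le Ck^{-d}$ for all $k\ge1$. ∎

### 2.3. The analogy theorem for optimal programs

The next lemma converts one long execution, however small its probability, into a large packing.

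**Lemma 1.** *Let $W_\infty(P,Q)\le\gamma$, let $\pi$ be $p$-optimal, and suppose $\ell=\|\pi\|>0$. There are an open interval $J$ of length $\ell^p$ and points $x_\tau\in X$, $\tau\in J$, such that*
$$|\tau-\tau'|\le\big(|x_\tau-x_{\tau'}|+\gamma\big)^p\qquad(\tau,\tau'\in J).\tag{6}$$

**Proof of Lemma 1.** Kantorovich duality for a continuous cost on a compact space [13, Chapter 1] provides continuous functions $u,v$ on $X$ with
$$u(x)-v(y)\le|x-y|^p,$$
and with equality on $\operatorname{supp}\pi$. Choose an execution $(x^*,y^*)$ of length $\ell$ and put $J=(v(y^*),u(x^*))$. For $\tau\in J$ and any coupling $\kappa$ of $P$ and $Q$,
$$P\{u>\tau\}-Q\{v>\tau\}=\kappa\{v(y)\le\tau<u(x)\}-\kappa\{u(x)\le\tau<v(y)\}.$$

First take $\kappa=\pi$. The last term vanishes, since $u(x)\ge v(y)$ on the support. The preceding term is positive, since its set contains a neighbourhood of $(x^*,y^*)$. So the left side is positive.

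Now take for $\kappa$ a $\gamma$-stable program. It must have an execution $(x_\tau,y_\tau)$ with $v(y_\tau)\le\tau<u(x_\tau)$. For $\tau<\tau'$ we obtain
$$\tau'-\tau<u(x_{\tau'})-v(y_\tau)\le|x_{\tau'}-y_\tau|^p\le(|x_{\tau'}-x_\tau|+\gamma)^p.\qquad∎$$

**Theorem 2.** *For $0<\gamma\le1/2$, we have $\Gamma_{d,p}(\gamma)\le C\omega(\gamma)$.*

*Moreover, assume (U1), (U3) and $W_\infty(P,Q)\le\gamma$. Then every $p$-optimal program $\pi$ satisfies (U4) and (U6) with $C\omega(\gamma)$ in place of $\gamma$. It has $\operatorname{err}(\pi)\le(\gamma/\delta)^p$, and $\operatorname{err}(\pi)=0$ if $\delta>C\omega(\gamma)$.*

**Proof of Theorem 2.** For $p<d$, use $\|\pi\|\le\sqrt d$.

For any $p$ and any $r>0$, cover $X$ by $\lceil\sqrt d/r\rceil^d$ cubes of diameter at most $r$. By (6), the levels $\tau$ whose points lie in one cube form a set of diameter at most $(r+\gamma)^p$. These sets cover $J$, so
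$$\Gamma_{d,p}(\gamma)\le(\gamma+r)\,\lceil\sqrt d/r\rceil^{d/p}.\tag{7}$$
Taking $r=\gamma$ settles the case $p>d$.

For $p=d$, choose $N=\lceil(\ell/(2\gamma))^d\rceil$ levels $\tau_i\in J$ with consecutive spacing $(2\gamma)^d$. By (6), for $i\ne j$,
$$|x_{\tau_i}-x_{\tau_j}|\ge2\gamma|i-j|^{1/d}-\gamma\ge\gamma|i-j|^{1/d}.$$
Theorem 1, applied to the points $x_{\tau_i}/\gamma$, gives $N\le C(\gamma\log(1/\gamma))^{-d}$. Hence $\ell\le C/\log(1/\gamma)$.

The two triples now follow from the triangle inequality. By (U3), an execution that changes $F$ has length at least $\delta$. No such execution exists if $\delta>\|\pi\|$. In all cases, comparison with a $\gamma$-stable program gives
$$\delta^p\operatorname{err}(\pi)\le\int|x-y|^p\,d\pi\le\gamma^p.\qquad∎$$

## 3. Results

### 3.1. Construction of the model data

We need a chain with short steps along which no shortcut saves much cost. We obtain it by widening the gaps of a discrete Hilbert curve [14]. Write $e_1,\dots,e_d$ for the standard basis and $\nu(m)$ for the exponent of $2$ in the integer $m$.

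The Hilbert order enumerates $\{0,\dots,2^k-1\}^d$ as $v_0,\dots,v_T$, where $T=2^{kd}-1$, with the following properties:

- $v_0=0$ and $v_T=(2^k-1)e_d$;
- consecutive points are grid neighbours;
- every dyadic subgrid is enumerated consecutively.

We recall the induction. Order the $2^d$ largest proper dyadic subgrids by the reflected Gray code, whose $i$th step changes coordinate $j_i=1+\nu(i)$. Label a corner of a subgrid by the set of coordinates in which it faces the centre of the whole grid. Put $S_0=S_{2^d}=\varnothing$ and $S_i=\{1,j_i\}$ for $0<i<2^d$. Consecutive labels differ in one element. By induction and symmetry, the $i$th subgrid can therefore be traversed from corner $S_{i-1}$ to corner $S_i$. Since $j_i\in S_i$, these traversals join at grid neighbours.

Define
$$g_j=\lceil2^{jd/p}\rceil,\qquad\Lambda_k=\sum_{j=1}^k2^{k-j}g_j.$$
Then
$$\Lambda_k\le2^{k+1}\sum_{j=1}^k2^{j(d/p-1)}\le C\begin{cases}2^{kd/p},&p<d,\\ k2^k,&p=d,\\ 2^k,&p>d.\end{cases}\tag{8}$$

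**Lemma 2.** *Let $k\ge1$ and $T=2^{kd}-1$. There are distinct integer points $z_0,\dots,z_N\in[0,\Lambda_k]^d$, with $T\le N\le C2^{kd}$, and a real function $t$ on them, such that:*

1. *$|z_{i+1}-z_i|=1$, and $z_0,z_N$ have first coordinate zero;*
2. *$0=t(z_0)<t(z_i)<t(z_N)=T$ for $0<i<N$;*
3. *$|t(z_i)-t(z_j)|\le|z_i-z_j|^p$ for all $i,j$.*

**Proof of Lemma 2.** For $p=1$, take $z_i=ie_d$ and $t(z_i)=i$ for $0\le i\le T$.

Let $p>1$. Define $H$ on $\{0,\dots,2^k-1\}$ by $H(0)=0$ and $H(m)-H(m-1)=g_{1+\nu(m)}$. Its largest value is $\Lambda_k$. Apply $H$ in each coordinate, and let $I_m$ be the segment from $H(v_m)$ to $H(v_{m+1})$. These segments form a simple path in a rectangular grid. Let $z_0,\dots,z_N$ be its integer points in order. Put $t(H(v_m))=m$, and put $t=m+\frac12$ at the interior integer points of $I_m$. Properties 1 and 2 and the bound $N\ge T$ are immediate.

For property 3, take distinct integer points $z\in I_m$ and $z'\in I_{m'}$. Each coordinate projection of either segment is a value of $H$ or an interval between consecutive values of $H$. The distance between two such projections is attained at endpoints. Hence there are endpoints $a=H(v)$ of $I_m$ and $a'=H(v')$ of $I_{m'}$ with $|a-a'|\le|z-z'|$. Moreover,
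$$|t(z)-t(z')|\le|t(a)-t(a')|+1.$$
If $v=v'$, the right side is $1\le|z-z'|^p$. Otherwise, consider the smallest dyadic subgrid containing $v$ and $v'$, and let it have $2^j$ points per side. It is enumerated consecutively, and in some coordinate $v,v'$ lie in different halves of it. Thus
$$|t(a)-t(a')|+1\le2^{jd}\le g_j^p\le|a-a'|^p\le|z-z'|^p.$$

Finally, a segment crossing a gap of index $j$ leaves a dyadic subgrid with $2^{j-1}$ points per side. Each such subgrid is left at most once. Since $p>1$,
$$N\le\sum_{j=1}^k2^{(k-j+1)d}g_j\le C2^{kd}.\qquad∎$$

For $p=d$, the $2^{kd}$ points $H(v_m)$ satisfy the hypothesis of Theorem 1 in a cube of side $\Lambda_k=k2^k$. This proves that Theorem 1 is sharp.

**Lemma 3.** *Let $\gamma,h>0$ and $\delta=\gamma h$, and suppose that*
$$h^p<T=2^{kd}-1,\qquad2\gamma\Lambda_k+\delta\le1.\tag{9}$$
*There are finite classes $\mathcal A,\mathcal B\subset X$ at distance $\delta$, and domains $P,Q$, each uniform on $2N$ points of $\mathcal A\cup\mathcal B$, with the following properties. A $\gamma$-stable bijection carries $P$ to $Q$ and preserves the classes. The $p$-optimal program is unique. It sends one point of each class to the other class, at distance $\delta$, and fixes all remaining points.*

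**Proof of Lemma 3.** Put $a_i=\gamma z_i+\frac\delta2e_1$, and let $b_i$ be the reflection of $a_i$ in the hyperplane $x_1=0$. The classes $\mathcal A=\{a_i\}$ and $\mathcal B=\{b_i\}$ are at distance $\delta=|a_0-b_0|=|a_N-b_N|$. By (9), a translate of their union lies in $X$. Let
$$P\text{ be uniform on }\{a_0,\dots,a_{N-1},\,b_1,\dots,b_N\},$$
$$Q\text{ be uniform on }\{a_1,\dots,a_N,\,b_0,\dots,b_{N-1}\}.$$
The stable bijection is $a_i\mapsto a_{i+1}$, $b_i\mapsto b_{i-1}$.

Define a potential by
$$u(a_i)=\delta^p\Big(\frac12-\frac{t(z_i)}T\Big),\qquad u(b_i)=-u(a_i).$$
For distinct $x,y$ in the same class, Lemma 2 gives
$$u(x)-u(y)\le\frac{h^p}T|x-y|^p<|x-y|^p.$$
For $x,y$ in different classes, $u(x)-u(y)\le\delta^p\le|x-y|^p$. By property 2, equality throughout holds exactly for $(x,y)=(a_0,b_0)$ and $(x,y)=(b_N,a_N)$.

Every coupling therefore costs at least $\int u\,dP-\int u\,dQ$. Equality holds exactly when the coupling is supported on these two pairs and the diagonal. Since $a_0,b_N\notin\operatorname{supp}Q$, each source point has just one permitted partner. The resulting map sends $a_0$ to $b_0$, sends $b_N$ to $a_N$, and fixes the other points. It does carry $P$ to $Q$, so it is the unique optimal program. ∎

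### 3.2. Knowledge transfer on the model data

**Theorem 3.** *For $0<\gamma\le1/2$, we have $\Gamma_{d,p}(\gamma)\ge c\,\omega(\gamma)$. For $d\ge3$ and every $\gamma>0$, we have $\Gamma_{d,2}(\gamma)\ge1/(5+2\sqrt2)>1/8$.*

*Moreover, let $4\gamma\le\delta\le c\,\omega(\gamma)$ and $\gamma\le\varepsilon<\delta$. There are domains, each uniform on $n\le C(\delta/\gamma)^p$ points, a reference state, and predicates satisfying (U1)–(U3), such that:*

1. *some bijective program satisfies (C1) and (C2);*
2. *the unique $p$-optimal program violates (C2) and (U6), and violates (U4) at $s=s_0$ itself;*
3. *its transfer error is $2/n\ge c(\gamma/\delta)^p$.*

**Proof of Theorem 3.** Put $h=\delta/\gamma$ and take the least $k$ with $2^{kd}-1>h^p$. Since $h\ge1$,
$$2^{kd}\le2^{d+1}h^p.\tag{10}$$
By (8), the quantity $\gamma\Lambda_k$ is at most
$$C\delta\quad(p<d),\qquad C\delta\log(1/\gamma)\quad(p=d),\qquad C\big(\delta/\gamma^{1-d/p}\big)^{p/d}\quad(p>d).$$
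So (9) holds when $\delta\le c\,\omega(\gamma)$ and $c$ is small. Apply Lemma 3. By Lemma 2 and (10), $n=2N\le Ch^p$.

Let $s_0=a_0$, let $F$ hold exactly on $\mathcal B$, and let $L$ be identically false. Conditions (U1)–(U3) hold because the classes are at distance $\delta>\varepsilon$. The stable bijection satisfies (C1) and (C2).

For the optimal program, the execution $b_N\mapsto a_N$ violates (C2), and $a_0\mapsto b_0$ violates (U4). The states $a_0,a_1$ are at distance $\gamma<\delta-2\gamma$, but their images $b_0,a_1$ lie in different classes. This violates (U6). Exactly two of the $n$ points change class.

Taking $\delta=c\,\omega(\gamma)$ proves the first bound when $c\,\omega(\gamma)\ge4\gamma$. Otherwise it follows, with a smaller constant, from $\Gamma_{d,p}(\gamma)\ge\gamma$, which is witnessed by two point masses.

For $d=3$ and $p=2$, we have $\Lambda_k=(2+\sqrt2+o(1))2^{3k/2}$. Apply Lemma 3 with $h=\sqrt{T-1}$ and $\gamma_k=1/(2\Lambda_k+h)$. Then $\gamma_k\to0$ and $\gamma_kh\to1/(5+2\sqrt2)$. Since $\Gamma_{d,p}(\gamma)$ is nondecreasing in both $\gamma$ and $d$, the explicit bound follows. ∎

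### 3.3. Choice of the margin and of the exponent

Write $[x]$ for the unit mass at $x$. For two classes with laws $\mu_1,\mu_2$, equations (43)–(45) of [1] recommend the margin
$$\widehat\delta=\tfrac12\big(W_p(\mu_1,\mu_2)-r_1-r_2\big),\qquad r_i=\sup_{x\in\text{class }i}W_p([x],\mu_i).$$
Positivity of $\widehat\delta$ is stronger than separation of the classes. For $p<d$ it gives no additional protection.

**Corollary 1.** *Let $p<d$ and $4\gamma\le\delta\le c$. There are finitely supported two-class domains, both with $\widehat\delta\ge\delta/8$, that are connected by a class-preserving $\gamma$-stable program, while their unique $p$-optimal program has error at least $c(\gamma/\delta)^p$.*

**Proof of Corollary 1.** Use the example of Theorem 3 in its original coordinates. Put
$$l=\gamma\Lambda_k\le C\delta,\qquad R=2\delta+l+2dl^2/\delta\le C\delta.$$
Every $a\in\mathcal A$ satisfies
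$$\delta<|a-Re_1|\le\sqrt{(R-\delta/2)^2+dl^2}\le R-\delta/4.$$
Add $Re_1$ to $\mathcal A$ and $-Re_1$ to $\mathcal B$. For small $c$, the configuration still fits in a unit cube. With $\eta=(\delta/(16R))^p\ge c$, replace $P$ by
$$\eta P+\tfrac{1-\eta}2\big([Re_1]+[-Re_1]\big),$$
and do the same for $Q$.

Extend the potential by $u(\pm Re_1)=0$. This creates no new equality off the diagonal. Both programs therefore extend by fixing the new points, and the optimal one remains unique. Its error is $2\eta/n$.

Each class law is within $W_p$-distance $\eta^{1/p}R=\delta/16$ of the unit mass at its new point. By the triangle inequality, $W_p(\mu_1,\mu_2)\ge2R-\delta/8$ and $r_i\le R-3\delta/16$. Hence $\widehat\delta\ge\delta/8$. ∎

No fixed exponent preserves the stability parameter up to a constant factor. The exponent that is required can be found to leading order.

**Corollary 2.** *Fix $d\ge2$, $K>1$ and $0<\eta<1$, and put*
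$$p_*=\frac{d\log(1/\gamma)}{\log K}.$$
*For all sufficiently small $\gamma$, we have $\Gamma_{d,p}(\gamma)\le K\gamma$ for every $p\ge(1+\eta)p_*$, and $\Gamma_{d,p}(\gamma)>K\gamma$ for every $1\le p\le(1-\eta)p_*$.*

**Proof of Corollary 2.** In the first range, (7) with $r=\gamma/\log(1/\gamma)$ gives $\Gamma_{d,p}(\gamma)/\gamma\le K^{1/(1+\eta)}+o(1)$, uniformly in $p$.

In the second range, fix $h$ with $K<h<K^{1/(1-\eta)}$, and take the least $k$ with $2^{kd}-1>h^p$. If $p\le2d$, then $k$ and $\Lambda_k$ are bounded in terms of $h$ and $d$. If $p>2d$, then (10) and the first inequality in (8) give
$$\Lambda_k\le5\cdot2^k\le20h^{p/d}\le20\,\gamma^{-(1-\eta)\log h/\log K}=o(1/\gamma).$$
So (9) holds for small $\gamma$, uniformly in $p$. Lemma 3 gives $\Gamma_{d,p}(\gamma)\ge h\gamma>K\gamma$. ∎

## 4. Discussion of results

The examples do not contradict (U4) and (U6) as stated in [1], because those triples assume stability of the program that is actually run. They show how far that assumption can be weakened. If stability is known only for the true shift and the optimal plan is run instead, then $\gamma$ must be replaced by a quantity of order $\omega(\gamma)$. For $p=1$ or $p=2$ with at least three features, this quantity does not tend to zero.

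The failure also escapes the estimate of $\gamma$ by the $0.95$-quantile of displacements proposed in [1]. In Theorem 3 the optimal program moves only two points, so that quantile is zero once $n>40$. One of the two points is the reference state.

For uniform measures on $n$ points, $W_\infty$ is the bottleneck matching distance. Comparing costs shows that an optimal matching has no edge longer than $n^{1/p}\gamma$. Theorems 2 and 3 show that this elementary bound has the right order until it reaches $\omega(\gamma)$, and that further points cannot increase the order. Unlike the estimates of [3–5], the bound $C\omega(\gamma)$ involves no density, atom weight or connectivity parameter.

Theorem 1 also has a consequence outside transport. The line with metric $|s-t|^{1/d}$ has no bi-Lipschitz embedding into $\mathbb R^d$ (see [15]). Naor and Ren [16, Remark 10] note that the optimal planar distortion diverges as the exponent decreases to $1/2$. Our theorem gives a rate in every dimension. Suppose that $\varphi:\mathbb R\to\mathbb R^d$ satisfies
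$$|s-t|^{1/d+\eta}\le|\varphi(s)-\varphi(t)|\le K|s-t|^{1/d+\eta},\qquad0<\eta\le1-1/d.$$
Theorem 1, applied to $\varphi(1),\dots,\varphi(N)$ with $R=2KN^{1/d+\eta}$, gives $KN^\eta\ge c_d\log N$. Taking $N=\lceil e^{1/\eta}\rceil$ yields $K\ge c_d'/\eta$.

Two limitations remain. The constants in Theorems 2 and 3 are not optimized, and we do not determine their dependence on $d$ or their behaviour as $p\to d$. The examples are also worst-case constructions, and we make no claim about how often similar chains occur in natural data.

## 5. Conclusion

When two domains in $[0,1]^d$ are connected by a $\gamma$-stable program, the best general stability parameter for their $W_p$-optimal program has order $1$, $1/\log(1/\gamma)$ or $\gamma^{1-d/p}$, according as $p<d$, $p=d$ or $p>d$. A margin above a constant multiple of this value makes label transfer exact. For margins between $4\gamma$ and a smaller constant multiple of it, the worst-case error has order $(\gamma/\delta)^p$. Retaining the original stability parameter within a factor $K$ requires an exponent asymptotic to $d\log(1/\gamma)/\log K$.
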